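# Unbeatable Fairness: Popularity Against Every Accurate Rival

Claude

*Autonomous unpublished manuscript*

## Abstract

A group-fair model is unlikely to last if a majority would vote to replace it. Existing postprocessing makes a fair model popular against one known conventional model, with no bound on the accuracy lost. We show that a single fair rule can be popular against all accurate rivals at once. We assume that everyone prefers a higher score. We start from a rule with finitely many scores that satisfies, at every threshold, a convex fairness criterion admitting constant classifiers. Suppose its $L_q$ error is $\Delta$, and that some rule meeting a given convex supply constraint has error at most $r$. Then a monotone lottery on the fair scores is equally fair, meets the supply constraint, and has error at most $2\Delta+r$. In expectation, at least half of the population weakly prefers it to *each* feasible rule of error at most $r$, fair or not. For squared error the bound improves to $\Delta^2+(\Delta+r)^2$. Under demographic parity with many groups, the squared bound is optimal for $\Delta+r\le 1/6$, and the $L_1$ bound is optimal to first order. For a fixed stock of positions, one linear program finds the lottery.

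## 1 Introduction

Group-fair learning changes who receives loans, benefits and admission offers (Hardt, Price, and Srebro 2016; Kearns et al. 2018), and those who lose may resist the change. Estornell et al. (2023) measure this resistance through *popularity*, the fraction of people who weakly prefer a fair model to a conventional one. They find that standard fair learners can lose this vote, give algorithms that repair it, and ask how popularity trades off against fairness and accuracy. They study the tradeoff empirically. Their algorithms also target a single opponent, although a deployed model can be challenged by any credible alternative. We ask whether a fair rule can withstand all such challenges, and what this costs in accuracy.

We model a rule as an assignment of scores, such as selection probabilities or positions of different quality. A *rival* is any rule that respects the available supply and is sufficiently accurate. It need not be fair, and it may be designed with knowledge of our rule, though not of our random draws. A rule is *unbeatable* if its expected popularity against every rival is at least one half.

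For an example, suppose ten applicants compete for five places and the fair model selects each with probability $0.5$. A rival offers $0.55$ to the eight members of one group and $0.3$ to the two members of another. It is within root-mean-square distance $0.1$ of the fair model, and it wins eight votes to two. No deterministic adjustment with scores in $(0,1)$ is safe, since a rival can take a little from one applicant and share it among the other nine.

Now give each applicant the random score $P=\frac12+a(3\sqrt U-2)$, where $a=\sqrt2/10$ and $U$ is uniform on $[0,1]$. This rule treats everyone alike, has mean $\frac12$, and is also at distance $0.1$. A rival score $\frac12+D$ with $\mathbb E D\le0$ and $\mathbb E D^2\le0.01$ exceeds $P$ with probability at most $\mathbb E(D/a+2)^2/9\le\frac12$.

Adding noise does not work in general. It can push scores out of range, and it can demand positions that do not exist. Nevertheless, we prove that the conclusion of the example is general: *the fair side never needs to depart further from the fair model than its rivals may.*

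Our contributions are as follows. The first three concern a fair rule with finitely many scores and a convex criterion that admits constant classifiers and is imposed at every threshold.

1. For every nonempty closed convex class of rivals, we construct an unbeatable postprocessing that loses no fairness. It uses the same supply as some rival and stays at least as close to the fair rule (Theorem 3.4).
2. We bound its error by $2\Delta+r$, or its squared error by $\Delta^2+(\Delta+r)^2$, where $\Delta$ and $r$ bound the errors of the fair rule and the rivals (Theorem 3.5). Neither bound depends on the number of groups. For a fixed stock of positions, the rule solves a linear program (Theorem 3.7).
3. For demographic parity with many groups, we show that the squared bound is optimal when $\Delta+r\le1/6$ and that the $L_1$ bound is optimal to first order (Theorems 4.1 and 4.2).
4. If only the selection probabilities must be fair and the supply is a budget, we give an explicit unbeatable rule whose $L_1$ perturbation is at most four times that allowed to the rivals (Theorem 3.9).

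**Related Work:** The closest work is Estornell et al. (2023), whose postprocessing algorithms take the conventional model, or a distribution over such models, as input. Fairness at every threshold is standard in fair regression (Agarwal, Dudík, and Wu 2019; Chzhen et al. 2020).

Popularity against all alternatives is studied in social choice. Maximal lotteries (Fishburn 1984) and popular mixed matchings (Kavitha, Mestre, and Nasre 2011) always exist, but popular assignments can violate envy-freeness (Brandt, Hofbauer, and Suderland 2017; Becker, Brandt, and Rammohan 2026). Bhalgat, Chakrabarty, and Khanna (2011) show that, in expectation, half of the agents weakly prefer the probabilistic serial assignment to any given matching. They allow different preferences but have no accuracy requirement. With common preferences their rule is the uniform lottery, which ignores the model entirely. The uniform noise in Theorem 3.9 comes from Myerson's (1993) analysis of redistributive elections.

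Our proof uses isotonic distributional regression (Mösching and Dümbgen 2020; Henzi, Ziegel, and Gneiting 2021). Lemma 3.2 is a form of its known calibration properties (Arnold and Ziegel 2023), which we reprove. Answering each mixed opponent and then applying minimax is also a known method (Cheng et al. 2019). Our contribution is to show that these tools yield fairness, supply, accuracy and popularity together, and to prove matching lower bounds.

## 2 Preliminaries

There are $n$ individuals, and $I$ denotes a uniformly random one. A *rule* $C$ gives each individual $i$ a possibly random score $C_i\in[0,1]$. We write $C$ for $C_I$ and identify a rule with its $n$ marginal distributions. Convexity refers to mixtures of these distributions, and closedness to weak convergence. Different rules are drawn independently given $I$, except that a postprocessed rule uses the draw of the rule it postprocesses. Throughout, $q\in[1,\infty)$ and $\|W\|_q=(\mathbb E|W|^q)^{1/q}$.

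The *supply* used by $C$ is the distribution of $C_I$. A *supply constraint* is a closed convex set of distributions, and a rule is *feasible* if its supply lies in this set. Besides unconstrained classification, there are two main cases.

- A *budget* requires $\mathbb E C\le\rho$, so at most $\rho n$ people are selected in expectation.
- A *fixed stock* requires the supply to be the empirical distribution of $n$ given scores. By the Birkhoff–von Neumann theorem, such a rule can be run so that every draw hands out exactly those scores.

Given targets $\eta\in[0,1]^n$, let $\operatorname{err}_q(C)=\|C-\eta_I\|_q$. For binary labels, $\operatorname{err}_1$ is the expected misclassification rate. For true label probabilities, $\operatorname{err}_2^2$ is the excess Brier score.

**Definition 2.1 (Fair Rule).** *A fairness criterion is a closed convex set $\Phi\subseteq[0,1]^n$ containing the constant vectors $\mathbf 0$ and $\mathbf 1$. A rule $F$ is $\Phi$-fair if $(\Pr[F_i>t])_{i\le n}\in\Phi$ for every threshold $t$.*

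Integrating over $t$ shows that the selection probabilities $(\mathbb E F_i)_i$ then also lie in $\Phi$. The definition covers parity of positive rates, true positive rates and false positive rates, with any tolerance $\beta$ and any family of overlapping groups. It also covers the Lipschitz condition of Dwork et al. (2012). It does not cover calibration or, in general, parity of error rates. Any classifier whose selection probabilities lie in $\Phi$ gives a $\Phi$-fair rule, by taking $F_i$ to be its binary decision.

**Definition 2.2 (Unbeatability).** *The popularity of $P$ against $C$ is $\operatorname{pop}(P,C)=\Pr[P\ge C]$. A rule $P$ is unbeatable against a class $\mathcal C$ if $\operatorname{pop}(P,C)\ge\frac12$ for every $C\in\mathcal C$.*

Thus scores are drawn and announced, and each individual then compares their two scores. For deterministic scores this is the popularity of Estornell et al. (2023), and otherwise it is the expectation of that quantity.

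We address three questions. Can a fair rule be made unbeatable while staying close to it? How much accuracy does this require? Can the resulting rule be computed?

## 3 Achieving Unbeatability through Postprocessing

Fix a $\Phi$-fair rule $F$ with finitely many values $z_1<\dots<z_k$. Finiteness is automatic for deterministic scores and for binary decisions. Write $F=z_J$ and $w_j=\Pr[J=j]>0$.

**Monotone Lotteries.** A *monotone lottery* is a list $K=(K_1,\dots,K_k)$ of distributions on $[0,1]$ such that $K_j((t,1])$ is nondecreasing in $j$ for every $t$. An individual with fair score $z_j$ receives a new score $P$ drawn from $K_j$. We also call $P$ a monotone lottery on $F$.

**Lemma 3.1.** *Every monotone lottery on $F$ is $\Phi$-fair.*

*Proof.* Fix $t$ and put $p_j=K_j((t,1])$. Then
$$\Pr[P_i>t]=p_1\cdot1+\sum_{j=2}^k(p_j-p_{j-1})\Pr[F_i>z_{j-1}]+(1-p_k)\cdot0 .$$
The coefficients are nonnegative, sum to one and do not depend on $i$. The vector of these probabilities is therefore a convex combination of points of $\Phi$. □

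### 3.1 Postprocessing against One Rival

A natural answer to a rival $C$ is to resample from the conditional distribution of $C$ given $F$, as in posterior sampling (Blau and Michaeli 2018). The new score is exchangeable with $C$, so it has the same supply and popularity at least $\frac12$. However, this can destroy approximate fairness. If $F$ gives everyone a distinct deterministic score, resampling just reproduces $C$. We therefore replace the conditional distribution by its isotonic version.

For $a\in\mathbb R^k$, let $a^*$ be the nondecreasing vector minimizing $\sum_jw_j(a_j-a_j^*)^2$. We use two standard facts (Robertson, Wright, and Dykstra 1988, Chapter 1):
$$a_j^*=\max_{u\le j}\ \min_{v\ge j}\ \frac{\sum_{l=u}^vw_la_l}{\sum_{l=u}^vw_l},\tag{1}$$
$$\sum_{l\ge j}w_la_l^*\ \ge\ \sum_{l\ge j}w_la_l,\quad\text{with equality if }j=1\text{ or }a_{j-1}^*<a_j^*.\tag{2}$$

**Lemma 3.2.** *Let $C\in[0,1]$ be any random variable jointly distributed with $F$. There is a monotone lottery $P$ on $F$, drawn independently of $C$ given $F$, such that:*

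*(a) $P$ and $C$ have the same distribution;*

*(b) $\Pr[P>t,\ J\ge j]\ge\Pr[C>t,\ J\ge j]$ for all $t$ and $j$;*

*(c) $\Pr[P\ge C]\ge\frac12$.*

*Proof.* Let $a_j(t)=\Pr[C>t\mid J=j]$ and $p(t)=a(t)^*$. By (1), each $p_j$ is nonincreasing and right-continuous in $t$. It equals $1$ for $t<0$ and $0$ for $t\ge1$. Hence $p_j(t)=K_j((t,1])$ defines a distribution on $[0,1]$, and $K$ is a monotone lottery. Parts (a) and (b) follow from (2).

For (c), fix $\alpha\in(0,1)$ and let $Q_j(\alpha)=\min\{t:p_j(t)\le1-\alpha\}$. This quantile is nondecreasing in $j$. Partition $\{1,\dots,k\}$ into maximal intervals on which it is constant, and consider one interval $\{u,\dots,v\}$ with value $x$.

We have $p_j(x)\le1-\alpha$ for $j\le v$. If $v<k$, we also have $p_{v+1}(x)>1-\alpha$. Thus (2), applied to $a(x)$, is an equality at $v+1$. If $v=k$, both sums at $v+1$ are empty. Subtracting this equality from the inequality at $u$ gives
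$$\sum_{j=u}^vw_ja_j(x)\le\sum_{j=u}^vw_jp_j(x)\le(1-\alpha)\sum_{j=u}^vw_j .$$
Summing over the intervals yields $\Pr[C>Q_J(\alpha)]\le1-\alpha$. We may generate $P$ as $Q_J(U)$ for an independent uniform $U$. Therefore $\Pr[C>P]\le\int_0^1(1-\alpha)\,d\alpha=\frac12$. □

**Lemma 3.3.** *If (a) and (b) hold, then $\|P-F\|_q\le\|C-F\|_q$ for every $q$.*

*Proof.* For $j\ge2$ let $d_j(x)=|x-z_j|^q-|x-z_{j-1}|^q$. By convexity of $|\cdot|^q$, this function is nonincreasing. Telescoping gives
$$\mathbb E|P-F|^q=\mathbb E|P-z_1|^q+\sum_{j=2}^k\mathbb E\big[d_j(P)\,\mathbb I[J\ge j]\big],$$
and likewise for $C$. The first terms agree by (a). By (b), $P$ stochastically dominates $C$ conditionally on $J\ge j$. Each remaining term is therefore no larger for $P$ than for $C$. □

### 3.2 Postprocessing against All Rivals

**Theorem 3.4.** *Let $F$ be a $\Phi$-fair rule with finitely many values, and let $\mathcal C$ be a nonempty closed convex class of rules. There are a monotone lottery $P$ on $F$ and a rule $C^\circ\in\mathcal C$ such that:*

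1. *$P$ is $\Phi$-fair;*
2. *$P$ uses the same supply as $C^\circ$;*
3. *$\|P-F\|_q\le\|C^\circ-F\|_q$ for all $q$ simultaneously;*
4. *$P$ is unbeatable against $\mathcal C$.*

*Proof.* Consider the pairs $(K,C)$ in which $K$ is a monotone lottery, $C\in\mathcal C$, and conditions (a) and (b) of Lemma 3.2 hold. Stochastic dominance can be tested on continuous nondecreasing functions. So monotonicity, (a) and (b) are all families of weakly continuous linear constraints on $(K,C)$. The set of pairs is therefore convex and closed. It is compact because the distributions on $[0,1]$ form a compact space. Its projection $\mathcal K$ onto the first coordinate is also compact and convex.

The popularity of $K$ against $C$ is
$$f(K,C)=\sum_{j=1}^k\int\Pr[C\le x,\ J=j]\,dK_j(x).$$
This is affine in each argument. Each integrand is bounded, nondecreasing and right-continuous, and hence upper semicontinuous. Thus $f$ is upper semicontinuous in $K$.

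Fan's (1953) minimax theorem applies to any function on the product of a compact convex set and a convex set that is affine in each argument and upper semicontinuous in the first. It gives
$$\max_{K\in\mathcal K}\ \inf_{C\in\mathcal C}f(K,C)=\inf_{C\in\mathcal C}\ \max_{K\in\mathcal K}f(K,C).$$
By Lemma 3.2, $\mathcal K$ is nonempty and the right side is at least $\frac12$. Take a maximizer $K$ on the left, which gives item 4, and let $C^\circ$ witness $K\in\mathcal K$. Items 1–3 follow from Lemma 3.1, condition (a) and Lemma 3.3. □

For instance, a principal who faces several candidate conventional models can let $\mathcal C$ be their convex hull. One fair lottery then has popularity at least $\frac12$ against each candidate, and it is no further from $F$ than the furthest of them.

### 3.3 The Cost in Accuracy

**Theorem 3.5.** *Fix a supply constraint, targets $\eta$, and $q$. Let $F$ be a $\Phi$-fair rule with finitely many values and $\operatorname{err}_q(F)\le\Delta$. Suppose the class $\mathcal C_r$ of feasible rules with $\operatorname{err}_q\le r$ is nonempty. Then some feasible, $\Phi$-fair monotone lottery $P$ on $F$ is unbeatable against $\mathcal C_r$ and satisfies*
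$$\operatorname{err}_q(P)\le2\Delta+r .$$
*For $q=2$, it can be chosen so that*
$$\operatorname{err}_2(P)^2\le\Delta^2+(\Delta+r)^2 .$$

*Proof.* The class $\mathcal C_r$ is closed and convex, since $\operatorname{err}_q^q$ is affine and continuous. Every member is within distance $\Delta+r$ of $F$. Theorem 3.4 gives a feasible, fair and unbeatable $P$ with $\|P-F\|_q\le\Delta+r$. The triangle inequality proves the first bound.

For $q=2$ we first recalibrate $F$. Let $b_j=\mathbb E[\eta_I\mid J=j]$ and $\tilde F=b^*_J$. This is a nondecreasing function of $F$ with values in $[0,1]$, so it is $\Phi$-fair by Lemma 3.1. For any vector $g$,
$$\mathbb E(\eta_I-g_J)^2=\mathbb E(\eta_I-b_J)^2+\sum_jw_j(b_j-g_j)^2 .$$
Since $(z_j)$ is nondecreasing, it follows that $\operatorname{err}_2(\tilde F)\le\Delta$. By the equality case of (2), $b$ and $b^*$ have equal weighted sums on each level set of $b^*$. Thus $\mathbb E[\eta_I\mid\tilde F]=\tilde F$.

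Apply the first paragraph to $\tilde F$. The resulting $P$ is also a monotone lottery on $F$, and it is independent of $I$ given $\tilde F$. Hence $\mathbb E[(P-\tilde F)(\tilde F-\eta_I)]=0$, and
$$\operatorname{err}_2(P)^2=\operatorname{err}_2(\tilde F)^2+\|P-\tilde F\|_2^2\le\Delta^2+(\Delta+r)^2.\qquad\square$$

Suppose $F$ is itself feasible, and take $r=\Delta=\operatorname{err}_q(F)$. Withstanding every feasible rule at least as accurate as $F$ then multiplies the error by at most $3$, or the squared error by at most $5$. In particular, the factor $3$ applies to the misclassification rate of any classifier that is $\beta$-fair in positive, true positive or false positive rates.

**Remark 3.6.** Under a budget $\rho>0$, the guarantee does not rely on ties below the top score. Let $C$ be feasible with error strictly below $r$. Let $C_\varepsilon$ equal $0$ with probability $\varepsilon$ and $\min(1,C+\varepsilon\rho)$ otherwise. For small $\varepsilon$ it lies in $\mathcal C_r$, so
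$$\tfrac12\le\Pr[P\ge C_\varepsilon]\le\varepsilon+\Pr[P>C\text{ or }P=C=1].$$
Letting $\varepsilon\to0$ shows that, in expectation, at least half of the population strictly gains or keeps the top score.

### 3.4 Computing and Deploying the Lottery

Consider a fixed stock with values $v_1<\dots<v_L$ and frequencies $\nu_l$. Write $K_{jl}=K_j(\{v_l\})$ and $c_{jl}=|v_l-z_j|^q$. We seek a monotone lottery $K$, vectors $a\in\mathbb R^k$ and $b\in\mathbb R^L$, and $\lambda\ge0$ such that
$$\sum_jw_jK_{jl}=\nu_l\ \ \forall l,\qquad \sum_{j,l}w_jK_{jl}c_{jl}\le R^q,\tag{3}$$
$$a_j+b_l-\lambda c_{jl}\le\sum_{l'\ge l}K_{jl'}\ \ \forall j,l,\qquad \sum_jw_ja_j+\sum_l\nu_lb_l-\lambda R^q\ge\tfrac12.\tag{4}$$

**Theorem 3.7.** *Suppose some rule using the stock is within $L_q$ distance $R$ of $F$. Then this linear program, with $O(kL)$ variables and constraints, is feasible. Every solution is $\Phi$-fair, uses the stock, is within distance $R$ of $F$, and is unbeatable against all rules that use the stock and are within distance $R$ of $F$.*

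The proof is in Section A.1 of the Supplement. The program uses only the stock, $R$, and the histogram of fair scores. It needs neither group memberships nor a conventional model. Taking $R=\Delta+r$ attains Theorem 3.5, with $\tilde F$ in place of $F$ for the squared bound.

A principal may prefer to draw the scores once and keep them. This is nearly as safe when the rivals come from a model class of bounded complexity.

**Proposition 3.8.** *Let $P$ be unbeatable against a class $\mathcal H$ of deterministic rules of pseudo-dimension at most $d$, and fix $m$ nonempty sets of individuals. Draw $x_i\sim P_i$ independently. There is an absolute constant $c$ such that, with probability at least $1-\delta$,*
$$\operatorname{pop}(x,h)\ge\tfrac12-c\sqrt{(d+\log(2/\delta))/n}\quad\text{for all }h\in\mathcal H,$$
*and, for each fixed set $G$ and every $t$, the fraction of $G$ with $x_i>t$ is within $c\sqrt{\log(2m/\delta)/|G|}$ of its expectation.*

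The proof is in Section A.2. Choosing the protected groups and the whole population as the sets shows that a single draw approximately preserves both the group rates and the supply.

### 3.5 Postprocessing When Only Selection Probabilities Are Fair

Estornell et al. (2023) require only that a vector $h$ of selection probabilities lie in $\Phi$, and they seek a small perturbation of $h$. Such a vector need not be fair at every threshold. Under a budget, it still has an unbeatable perturbation.

**Theorem 3.9.** *Let $h\in\Phi$ have mean $\rho>0$, and let $R>0$. There is an explicit rule $P$ with $(\mathbb EP_i)_i\in\Phi$, $\mathbb EP=\rho$ and $\|P-h_I\|_1\le4R$ that is unbeatable against all rules $C$ with $\mathbb EC\le\rho$ and $\|C-h_I\|_1\le R$. If $R\le\rho/2$, the factor $4$ improves to $4/3$.*

The construction and proof are in Section A.3.

## 4 Limits of Unbeatability

The level $\frac12$ cannot be raised in general. If the budget is $\frac12$ and the rival gives everyone a uniform score on $[0,1]$, then every feasible $P$ has popularity $\mathbb EP\le\frac12$.

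The bounds of Theorem 3.5 are also the right ones, as we show next. In this section *fair* means exact demographic parity at every threshold, so that all groups in a partition have the same score distribution. The number of groups grows as $\varepsilon\to0$. Both lower bounds apply to every fair rule, whether or not it is obtained by postprocessing.

**Theorem 4.1.** *Let $\Delta>0$, $r\ge0$, $\Delta+r\le1/6$ and $\varepsilon>0$. There is an instance with a budget, a feasible fair rule with $\operatorname{err}_2=\Delta$, and a feasible deterministic rival $C$ with $\operatorname{err}_2=r$, in which every feasible fair $P$ with $\operatorname{pop}(P,C)\ge\frac12$ has*
$$\operatorname{err}_2(P)^2\ge\Delta^2+(\Delta+r)^2-\varepsilon .$$

**Theorem 4.2.** *Let $\Delta,r,\varepsilon>0$ with $s=2\Delta+r<1$. There is an instance with binary labels, a fixed stock, a feasible fair rule with $\operatorname{err}_1\le\Delta$, and a feasible deterministic rival $C$ with $\operatorname{err}_1\le r$, in which every feasible fair $P$ with $\operatorname{pop}(P,C)\ge\frac12$ has*
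$$\operatorname{err}_1(P)\ge s-s^2-\varepsilon .$$

The proofs are in Section B of the Supplement. Each instance uses only one rival. So, in the range of Theorem 4.1, withstanding every accurate rival has the same worst-case cost as withstanding one that is known in advance.

## 5 Conclusion

When everyone prefers higher scores, a finite-valued rule that is fair in the sense of Definition 2.1 can be made unbeatable without losing fairness or violating the supply constraint. The resulting error is bounded in terms of the errors of the fair rule and its rivals alone. For small squared errors we determine the worst case exactly.

The guarantee concerns expected support, and it does not protect any particular individual. Our bounds cover total misclassification rate and excess Brier score, but not excess misclassification rate. We leave open the optimal constants for a fixed number of groups, and the case in which individuals rank outcomes differently.

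# Supplement

## A Proofs for Postprocessing

### A.1 The Linear Program

*Proof of Theorem 3.7.* Let $\Pi$ be the polytope of nonnegative $k\times L$ matrices $\pi$ with row sums $w$, column sums $\nu$ and $\sum_{j,l}\pi_{jl}c_{jl}\le R^q$. The joint distribution of $F$ and any rival lies in $\Pi$, so $\Pi$ is nonempty. The popularity of $K$ against $\pi$ is $\sum_{j,l}\pi_{jl}\sum_{l'\ge l}K_{jl'}$.

The proof of Theorem 3.4 uses a rival only through its joint distribution with $F$, so it applies to $\Pi$. It gives a monotone lottery that satisfies (3) and has popularity at least $\frac12$ throughout $\Pi$. For fixed $K$, linear programming duality shows that the minimum popularity over $\Pi$ is at least $\frac12$ exactly when some $(a,b,\lambda)$ with $\lambda\ge0$ satisfies (4). Hence the program is feasible and every solution is unbeatable. The remaining claims follow from (3) and Lemma 3.1. □

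### A.2 A Single Draw

*Proof of Proposition 3.8.* We use the standard VC inequality. For $N$ independent points and a set family of VC dimension $d$, with probability at least $1-\delta$, all empirical frequencies are within $O\big(\sqrt{(d+\log(2/\delta))/N}\big)$ of their expectations. Its proof by symmetrization, chaining and bounded differences does not need identical distributions.

Apply it to the points $(i,x_i)$ and the sets $\{(i,y):y\ge h_i\}$ for $h\in\mathcal H$, with failure probability $\delta/2$. These sets have VC dimension at most $d$ and expected frequency at least $\frac12$. Then apply it to half-lines within each of the $m$ fixed sets, with failure probability $\delta/(2m)$. A union bound completes the proof. □

### A.3 Fair Selection Probabilities

*Proof of Theorem 3.9.* Every rival has $\mathbb E(C-h_I)\le0$, and so $\mathbb E(C-h_I)_+\le R/2$. We first define scores $P^\circ$ that may exceed $1$.

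Suppose $R\le\rho/2$. The function $2t(1-2t)/(1-t)^2$ is continuous on $[0,\frac13]$, with endpoint values $0$ and $\frac12$. Choose $t\in(0,\frac13]$ at which it equals $R/\rho$, and put $\theta=t\rho/(1-t)$. Let $P_i^\circ=0$ with probability $t$, and otherwise let it be uniform on $[h_i,h_i+2\theta]$. Then
$$\Pr[P^\circ<C]\le t+(1-t)\frac{R/2}{2\theta}=t+\frac{1-2t}{2}=\frac12 .$$
In this case $2t\rho=R(1-t)^2/(1-2t)\le4R/3$.

Suppose instead that $R>\rho/2$. Put $t=1$ and let $P_i^\circ$ be uniform on $[0,2\rho]$. Then $\Pr[P^\circ<C]\le\mathbb EC/(2\rho)\le\frac12$, and $2t\rho<4R$.

In both cases $\mathbb EP_i^\circ=(1-t)h_i+t\rho\le1$ and $\mathbb E(h_i-P_i^\circ)_+\le th_i$. Define $P_i$ by mixing $\min(1,P_i^\circ)$ with the constant $1$ so as to restore this mean. Since $C\le1$ and $h_i\le1$, this neither lowers popularity nor raises $\mathbb E(h_i-P_i)_+$. The selection probabilities are $(1-t)h+t\rho\mathbf 1\in\Phi$, and their mean is $\rho$. Because $\mathbb EP=\mathbb Eh_I$,
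$$\|P-h_I\|_1=2\,\mathbb E(h_I-P)_+\le2t\rho.\qquad\square$$

## B Proofs of the Lower Bounds

### B.1 Squared Error

*Proof of Theorem 4.1.* Take $n$ individuals, each forming a separate group. Larger groups can be obtained by cloning. Let $u_i=\sqrt{i/n}$, with mean $\bar u$ and variance
$$\sigma^2=\tfrac12+\tfrac1{2n}-\bar u^2 ,$$
and put $\xi_i=(u_i-\bar u)/\sigma$. As $n\to\infty$ we have $\bar u\to\frac23$ and $\sigma^2\to\frac1{18}$, so $\max_i|\xi_i|\to2\sqrt2<3$. Take budget $\frac12$ and
$$F_i=\tfrac12,\qquad\eta_i=\tfrac12+\Delta\xi_i,\qquad C_i=\tfrac12+(\Delta+r)\xi_i .$$
For large $n$ these values lie in $[0,1]$. Both rules are feasible, $F$ is fair, and their errors are $\Delta$ and $r$.

A fair rule $P$ gives everyone the same distribution, so it is independent of $I$. Write $P=\frac12+(\Delta+r)(N-\bar u)/\sigma$. Feasibility means $\mathbb EN\le\bar u$. For every real $x$, the fraction of indices with $u_i\le x$ is at most $x^2$. Hence $\frac12\le\operatorname{pop}(P,C)\le\mathbb EN^2$, which gives
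$$\mathbb E(N-\bar u)^2=\mathbb EN^2-2\bar u\,\mathbb EN+\bar u^2\ge\tfrac12-\bar u^2=\sigma^2-\tfrac1{2n}.$$
Since $P$ is independent of $I$ and $\mathbb E\xi_I=0$,
$$\operatorname{err}_2(P)^2=\Delta^2+\mathbb E\big(P-\tfrac12\big)^2\ge\Delta^2+(\Delta+r)^2\Big(1-\frac1{2n\sigma^2}\Big).$$
Taking $n$ large proves the claim. □

### B.2 Misclassification Rate

*Proof of Theorem 4.2.* Choose rationals $\mu\in(0,\Delta)$ and $\kappa\in(0,r)$, a positive integer $m$, and $\delta\in(0,\frac12)$ with $\mu+\delta\le\Delta$ and $\kappa+\delta\le r$. Put $s'=2\mu+\kappa$ and $M=1-s'$. Fix *low* scores $\ell_0<\dots<\ell_m$ in $[0,\delta]$ and *high* scores $h_0<\dots<h_m$ in $[1-\delta,1]$. The groups and the rival are as follows, with $n$ chosen to make all counts integers.

| Group | Population share | Labels | Rival's score, label 0 | Rival's score, label 1 |
|---|---|---|---|---|
| $A$ | $\mu$ | all 0 | $\ell_0$ | none |
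| $B$ | $\mu$ | all 1 | none | $h_0$ |
| $D$ | $\kappa$ | half each | $h_0$ | $\ell_0$ |
| $G_g$, $1\le g\le m$ | $M/m$ | half each | $\ell_g$ | $h_g$ |

The stock consists of the rival's scores. Half of the stock is high, and half of the population has label 1. The rival has error at most $\kappa+\delta\le r$.

Let $F$ give members of $A$ and $B$ a uniform draw from the stock. Everyone else receives a uniform draw from its low half if their label is 0, and from its high half otherwise. Every group receives the distribution of the stock, so $F$ is feasible and fair. Its error is at most $\mu+\delta\le\Delta$.

Now let $P$ be any feasible fair rule. Each group again receives the distribution of the stock. Let $\theta$ be the probability of having label 0 and a high score. The probability of having label 1 and a low score is then also $\theta$, so
$$\operatorname{err}_1(P)\ge2\theta(1-\delta).$$

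We bound the population share that weakly prefers $P$ to $C$.

- Those with label 0 and a high score contribute at most $\theta$.
- Members of $A$ with a low score contribute $\mu/2$.
- Members of $B$ need a high score, and contribute $\mu/2$.
- Members of $D$ with label 1 contribute $\kappa/2$. Those with label 0 and a low score contribute nothing.
- Any other supporter in $G_g$ holds one of $\ell_g,\dots,\ell_m,h_g,\dots,h_m$. These scores make up a fraction $(m-g+1)M/m$ of the stock, and $G_g$ has share $M/m$.

Adding these terms gives
$$\operatorname{pop}(P,C)\le\theta+\frac{s'}2+\frac{M^2(m+1)}{2m}\le\frac12+\theta-\frac{s'-s'^2}{2}+\frac1{2m}.$$
Popularity at least $\frac12$ therefore forces $2\theta\ge s'-s'^2-1/m$. Taking $\mu$ and $\kappa$ close to $\Delta$ and $r$, with $\delta$ small and $m$ large, completes the proof. □
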